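\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\der}[2]{\frac{\mathrm{d} #1}{\mathrm{d} #2}}
\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Unbounded multistability in the quadratic and exponential adaptive integrate-and-fire models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf The spike patterns of an adaptive integrate-and-fire neuron without equilibrium are the orbits of a unimodal map, which suggests that very few of them can be stable at once. We show that their number has no uniform bound. We consider the quadratic model with positive subthreshold adaptation and the exponential model, with no equilibrium and with a reset to the right of the minimum of the nonlinearity. For any fixed cutoff and any small adaptation rate $a$, there is an open interval of values of the spike-triggered adaptation parameter for which at least $(1-o(1))\log(1/a)/\log(1+1/\gamma)$ linearly stable periodic patterns coexist, where $\gamma\in(0,1)$ is explicit. In the quadratic model the same number is reached without spike-triggered adaptation, by tuning a large cutoff alone. These parameter sets are very thin. In the same regime of slow adaptation and small increments we prove that, outside exponentially short intervals, there is exactly one stable pattern, and that it attracts almost every initial value of the adaptation variable.}

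\section{Introduction}
Adaptive integrate-and-fire models are widely used because two variables and a reset are enough to produce regular spiking, bursting and chaos. In fitting or simulating such a model, one commonly speaks of \emph{the} spike pattern associated with a set of parameters. This paper asks how many stable patterns there really are. The subthreshold equations are
\begin{equation}\label{eq:model}
 \der{v}{t}=F(v)-w+I,\qquad \der{w}{t}=a\,(b\,v-w),
\end{equation}
with $a>0$ and $b\ge0$. When $v$ reaches the cutoff $\theta$, the state jumps to $(c,w+d)$, where $c<\theta$ and $d\ge 0$. We consider a neuron that has no equilibrium and is reset to the right of the minimum of $F$, the usual setting for bursting.

\begin{Assump}\label{as:1}
$F$ is convex and $C^3$, $F(v)\to\infty$ as $v\to-\infty$, and $F(v)\ge\alpha v^2$ for some $\alpha>0$ and all large $v$. The function $G(v):=F(v)+I-bv$ is positive on $\mathbb R$, and $F'(c)>0$.
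\end{Assump}

There is then a unique $c_-<c$ with $F(c_-)=F(c)$, and $F'(c_-)<0$.

\begin{Assump}\label{as:2}
$\displaystyle \gamma:=\frac{|F'(c_-)|}{F'(c)}\,\frac{G(c)}{G(c_-)}<1$.
\end{Assump}

Note that $G(c_-)-G(c)=b(c-c_-)$. Hence assumption \ref{as:2} holds for the \emph{quadratic} model \cite{izh} exactly when $b>0$. It holds for the \emph{exponential} model $F(v)=e^v-v$ \cite{bg} for all $b\ge0$: there $F'$ is strictly convex with mean zero on $[c_-,c]$, so $F'(c)>|F'(c_-)|$. It also holds for the \emph{quartic} nonlinearity $v^4+kv$ when $b>0$ and $k$ is fixed and small.

The \emph{adaptation map} $\Phi$ sends $w$ to the value of the adaptation variable after the next reset of the orbit starting at $(c,w)$. It is unimodal, and its periodic orbits are the periodic spike patterns \cite{tb}. We call a pattern \emph{stable} if its multiplier has modulus less than one. It was shown in \cite{touboul} that in the quadratic model $\Phi$ diverges logarithmically with the cutoff. The simulations in that paper display period doubling and chaos as the cutoff varies, but do not tell whether other patterns coexist with those observed. Contraction criteria for regular spiking are given in \cite{foxall}. For slow adaptation, \cite{rubin} constructs stable bursts organized in a spike-adding sequence. That paper asks whether the stable burst is unique, and obtains uniqueness under the hypothesis that $\Phi$ has negative Schwarzian derivative.

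We prove in section \ref{sec:number} that arbitrarily many stable patterns coexist near spike-adding transitions, when adaptation is slow and each spike changes $w$ by a small amount. We also prove, in the same regime and with no Schwarzian hypothesis, that the stable pattern is unique away from the transitions. Section \ref{sec:consequences} draws the consequences for the role of the cutoff and for the analysis of these models.

The proof uses canards, that is, orbits that follow a repelling slow curve \cite{benoit}. Their role in spike adding was studied for a piecewise linear model with reset in \cite{desroches}, and the description of canard transitions by power functions is found in \cite{dr}. We accumulate attractors in nested parameter intervals, in the spirit of \cite{newhouse}. The new observation is that, because of the reset, a single orbit can be steered through the canard region many times with one parameter, and that every second passage can leave a stable pattern behind.

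\section{Number of stable spike patterns}\label{sec:number}
The parameters $d$ and $\theta$ act mainly through the \emph{effective increment}
\begin{equation}\label{eq:s}
 s=d+ab\int_c^\theta\frac{v\,dv}{G(v)} .
\end{equation}
We fix $F,b,c,I$. For a small number $\sigma>0$ and a constant $K_0$, we study the regime
\begin{equation}\label{eq:regime}
 L:=\log(1/\sigma),\qquad 0<a\le\sigma L^{-3},\qquad s\in J:=[\sigma,\sigma+K_0\sigma^2].
\end{equation}
The increment $s$ is tuned in one of two ways.
\begin{itemize}
\item[(D)] The cutoff $\theta>c$ is fixed and $d$ varies. The value $\theta=\infty$ is allowed if $\int^\infty v\,dv/F(v)<\infty$.
\item[(C)] The parameter $d\in[0,\sigma/2]$ is fixed and the cutoff varies. Here we require $b>0$ and $\int^\infty v\,dv/F(v)=\infty$, as in the quadratic model.
\end{itemize}
We write $\Phi_s$, or simply $\Phi$, for the resulting adaptation map.

\begin{theorem}\label{th:many}
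Under assumptions \ref{as:1} and \ref{as:2}, and for either tuning, there is $K_0>0$ with the following property. Let $\varepsilon>0$, let $\sigma$ be small enough, and let $0<a\le\sigma L^{-3}$. Then $J$ contains a nonempty open interval on which $\Phi_s$ has at least
\[(1-\varepsilon)\,\frac{\log(1/\sigma)}{\log(1+1/\gamma)}\]
stable periodic orbits. Their periods are distinct, and their multipliers are within $\varepsilon$ of $-\gamma$.
\end{theorem}

\begin{theorem}\label{th:one}
Under assumption \ref{as:1}, for either tuning and any $K_0>0$, there is $\kappa>0$ with the following property. Let $\sigma$ be small enough and let $0<a\le\sigma L^{-3}$. For all $s\in J$ outside finitely many intervals of total length at most $e^{-\kappa\sigma/a}$, the map $\Phi_s$ has a stable periodic orbit that attracts Lebesgue almost every $w\in\mathbb R$, and all its other periodic orbits are repelling.
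\end{theorem}

In the proofs $\sigma$ is always small enough. The positive constants $C,\kappa$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line but do not depend on $\sigma,a,s,d$. From \eqref{eq:regime},
\[ aL\le\sigma L^{-2},\qquad a\log(1/a)\le2\sigma L^{-2},\qquad \sqrt a\le L^{-2}.\]
In particular $e^{-k\sigma/a}\le a^3$ for any fixed $k>0$.

\subsection{Orbits in the phase plane}
Put $y=F(v)+I-w$, $f=F'-a$ and $g=aG$. Then $\inf G>0$, and \eqref{eq:model} gives
\begin{equation}\label{eq:lienard}
 \dot v=y,\qquad \dot y=f(v)\,y+g(v),\qquad \der{}{t}(w-av)=-g(v).
\end{equation}
Thus $y$ changes sign at most once, from negative to positive. Write $y=(F+I-av)-(w-av)$. The first term tends to $+\infty$ as $|v|\to\infty$, and $w-av$ decreases at rate at least $a\inf G$. Hence every orbit reaches the cutoff.

The divergence of \eqref{eq:model} is $f$. By Liouville's formula, a transition map $w_0\mapsto w_1$ between vertical lines satisfies
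\begin{equation}\label{eq:liouville}
 \der{w_1}{w_0}=\frac{y_0}{y_1}\exp\int_{t_0}^{t_1} f\,dt .
\end{equation}
In particular $\Phi$ is unimodal, with a nondegenerate maximum at $w^*:=F(c)+I$. Where $y\neq0$, orbits are graphs over $v$, and along such a graph
\begin{equation}\label{eq:graph}
 \der{y}{v}=f+\frac gy,\qquad \der{w_1}{w_0}=\exp\Big(-\int_{v_0}^{v_1}\frac{g}{y^2}\,dv\Big).
\end{equation}
Let $Y(v)$ be one such graph. Along any orbit of \eqref{eq:lienard}, even where $y=0$, the difference $\eta=y-Y(v)$ satisfies the exact equation
\begin{equation}\label{eq:eta}
 \dot\eta=-\frac{g}{Y}\,\eta=(f-Y')\,\eta .
\end{equation}

\begin{lemma}\label{lem:slow}
On a fixed compact interval where $F'\ne0$, the solution $Y$ of \eqref{eq:graph} that equals $-g/f$ at the left endpoint satisfies $Y=-g/f+O(a^2)$ and $Y'=O(a)$.
\end{lemma}
\begin{proof}
On the curves $y=-g/f\pm ka^2$ we have $f+g/y=\mp ka(f^2/G)(1+O(ka))$, while their slope is $O(a)$ independently of $k$. For a large constant $k$, the region between them is therefore invariant as $v$ increases. Finally $Y'=f\,(Y+g/f)/Y=O(a)$.
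\end{proof}

Fix $r>0$ such that $c+r<\theta$ and $F'$ does not vanish on $S_+=[c-r,c+r]$ or on $S_-=[c_--r,c_-+r]$. We use the same names for the corresponding vertical strips. Lemma \ref{lem:slow} gives a repelling slow curve $Y_+<0$ on $S_+$ and an attracting slow curve $Y_->0$ on $S_-$. We continue $Y_-$ up to the cutoff, and put $\eta_\pm=y-Y_\pm(v)$. By \eqref{eq:eta}, $|\eta_+|$ grows in $S_+$ and $|\eta_-|$ decays in $S_-$, at exponential rates between $\kappa$ and $C$. Define
\[ w^+=w^*-Y_+(c)=w^*+O(a),\qquad p_s=\Phi_s\big(w^*-Y_-(c)\big),\qquad w_{\min}=b\,(c_--r).\]
So $w^+$ is the point where the repelling curve meets the reset line, and $p=p_s$ is the reset value of the attracting curve.

Consider an orbit starting at $(c,w_0)$ with $w_{\min}-1\le w_0\le w^++2\sigma$, until it reaches $v=c+r$. Since $w-av$ decreases, $w\le w^*+3\sigma$. Hence $y\ge\kappa$ on both lines $v=c_--r$ and $v=c+r$, and the orbit stays in $v>c_--r$. Consequently $w\ge\min(w_0,w_{\min})$. This part of the orbit therefore lies in a fixed bounded set and, by \eqref{eq:lienard}, lasts at most $C/a$. It does not depend on $s$. We denote by $R_s$ the remaining transition, from the line $v=c+r$ to the reset value.

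\begin{lemma}\label{lem:direct}
On $[w_{\min}-1,w^*+3\sigma]$,
\[R_s(w)=w+s+O(a),\qquad 1-Ca\le R_s'\le1,\qquad \tfrac12\le\partial_sR_s\le2 .\]
On $A:=[w_{\min}-1,\,w^+-\sigma/3]$,
\[\Phi_s(w)=w+\sigma\,(1+O(L^{-2})),\qquad 0\le-\log\Phi_s'(w)\le\frac{Ca}{w^*-w}.\]
\end{lemma}
\begin{proof}
For $v\ge c+r$ we have $dy/dv\ge F'/2$, so $y\ge\kappa G(v)$. Also $G(v)\ge\kappa(1+v^2)$ there. The equation $dw/dv=a(bv-w)/y$ and \eqref{eq:s} show that $w$ stays bounded up to the cutoff. Since $y-G=bv-w$,
\[\frac{bv-w}{y}-\frac{bv}{G}=-\frac wy-\frac{bv\,(bv-w)}{yG}=O(1/G),\]
which is integrable. This gives the estimate of $R_s$. That of $R_s'$ follows from \eqref{eq:graph}. The same bounds give $C^2$ convergence of the transition map when $\theta=\infty$.

In case (D), $\partial_sR_s=1$. In case (C), $\int_c^\theta v\,dv/G\ge L^3/(2b)$, so $\theta$ is large, and
\[\partial_sR_s=\frac{b\theta-w}{b\theta}\cdot\frac{G(\theta)}{G(\theta)+b\theta-w}\]
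is close to $1$, where $w$ is the value at the cutoff.

For $w\in A$ we have $y_0=w^*-w\ge\sigma/4$, and $y\ge y_0+\kappa(v-c)$ on $[c,c+r]$. Over this interval $w$ changes by $O(aL)$, and $\int g/y^2\,dv\le Ca/y_0$. Composing with $R_s$ finishes the proof.
\end{proof}

The curve $Y_-$ has $w\le w^*-\kappa$ at $v=c_-+r$, and $w\ge w_{\min}$ throughout. By \eqref{eq:lienard} and lemma \ref{lem:direct},
\begin{equation}\label{eq:p}
 w_{\min}\le p_s\le w^*-\kappa,\qquad \tfrac12\le\partial_sp_s\le2 .
\end{equation}

We call a sequence $w,\Phi(w),\dots,\Phi^{n-1}(w)$ of points of $A$ an \emph{ascent}. It corresponds to a rapid train of spikes. By lemma \ref{lem:direct}, $n\le C/\sigma$ and $0\le-\log(\Phi^n)'(w)\le C\sum_{j\le n}a/(j\sigma)\le CaL/\sigma$. Hence
\begin{equation}\label{eq:ascent}
 1-CL^{-2}\le(\Phi^n)'(w)\le1\quad\text{along every ascent.}
\end{equation}
Let $\omega_0=w^+$, and let $\omega_n(s)\in A$ be its successive preimages, $\Phi_s(\omega_n)=\omega_{n-1}$. Differentiating this relation in $s$, we obtain
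\begin{equation}\label{eq:omega}
 \omega_{n-1}-\omega_n=\sigma(1+O(L^{-2})),\qquad n/2\le-\partial_s\omega_n\le3n .
\end{equation}
We only use those $\omega_n$ that exceed $w_{\min}-\frac12$ for some $s\in J$. They move by $O(\sigma)$ and are defined on all of $J$. If $|w-\omega_n|\le\sigma/4$, the first $n$ iterates of $w$ form an ascent and
\begin{equation}\label{eq:landing}
 \Phi^n(w)-w^+=(w-\omega_n)(1+O(L^{-2})).
\end{equation}
The spike-adding transitions occur near the solutions of $p_s=\omega_n(s)$.

\subsection{Adaptation variable after a canard}
An orbit starting at $w^++x$ with $|x|$ small first follows the repelling curve. We call $u=a\log(1/|x|)$ its \emph{depth}. For $w$ near $w^*$, let $h_\pm(w)$ be the value of $G/|F'|$ at the solution $v\in S_\pm$ of $F(v)+I=w$. These functions are positive and Lipschitz, and $\gamma=h_+(w^*)/h_-(w^*)$.

\begin{lemma}\label{lem:canard}
There is a constant $\rho>0$ such that the following holds when $0<|x|\le2\sigma$ and $u\le\rho$.

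(i) If $x<0$, then $|\Phi'(w^++x)|\le|x|^{-C}$. If moreover $|x|\le a^2$, then $q=\Phi_s(w^++x)$ satisfies $q\ge w_{\min}$ and
\[ w^++s-q\asymp u,\qquad \Phi_s'(w^++x)=\frac{a\,h_+(q-s)}{x}\,(1+O(\sqrt a)).\]

(ii) If $x>0$, then $Z_s(x):=\Phi_s(w^++x)-p_s$ satisfies
\[ e^{-C/a}\le Z_s\le e^{-\kappa/a},\qquad Z_s=Z_\sigma\,(1+O(a)),\qquad |Z_s'|\le a^{-1}x^{-C}Z_s .\]
If moreover $x\le a^2$, then
\begin{equation}\label{eq:power}
 \frac{xZ_s'(x)}{Z_s(x)}=-\gamma+O(u+\sqrt a).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a transition inside one strip.} Consider a piece of the orbit in $S_\pm$, and write $Y,\eta$ for $Y_\pm,\eta_\pm$. Suppose that it joins a point with $0<|\eta_0|\le a^2$, at time $t_0$, to a point with $|\eta_1|\ge\kappa$, at time $t_1$. The two times may be in either order. We claim that the transition between the vertical lines through these points satisfies
\begin{equation}\label{eq:strip}
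 \der{w_1}{\log|\eta_0|}=\pm\,a\,h_\pm(w_1)\,(1+O(\sqrt a)).
\end{equation}
By \eqref{eq:liouville} and \eqref{eq:eta}, the left side equals
\[-y_0\,\frac{\eta_1}{y_1}\exp\int_{t_0}^{t_1}Y'\,dt .\]
Here $\eta_1/y_1=1+O(a)$ and $y_0=Y(v_0)(1+O(a))$. Let $t_*$ be the time at which $|\eta|=\sqrt a$, and put $v_*=v(t_*)$. Then $|t_1-t_*|\le C\log(1/a)$, so the part of the integral between $t_*$ and $t_1$ is $O(a\log(1/a))$. For the other part, $\dot v=Y+\eta$ and $Y'/Y=O(1)$ give
\[\int_{t_0}^{t_*}Y'\,dt=\log\frac{Y(v_*)}{Y(v_0)}-\int_{t_0}^{t_*}\frac{Y'}{Y}\,\eta\,dt=\log\frac{Y(v_*)}{Y(v_0)}+O(\sqrt a).\]
So the left side of \eqref{eq:strip} is $-Y(v_*)(1+O(\sqrt a))$. Finally $F(v_*)+I=w(t_*)+y(t_*)=w_1+O(\sqrt a)$, and lemma \ref{lem:slow} proves the claim.

\emph{Step 2: leaving $S_+$.} Initially $\eta_+=-x$. Since $\eta_+$ is bounded in $S_+$, the orbit leaves the strip at a time $T\le C\log(1/|x|)$, with adaptation value
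\[w_1=w^++x-\int_0^Tg\,dt+O(a)=w^*+O(u+\sigma).\]
Choose $\rho$ so small that $|w_1-w^*|$ is less than half of each of the numbers $|F(c\pm r)-F(c)|$, $|F(c_-\pm r)-F(c)|$ and $w^*-w_{\min}$. An exit at $v=c\pm r$ then has $\pm y\ge\kappa$ and $\pm\eta_+\ge\kappa$. As $\eta_+$ keeps its sign, the orbit leaves to the right if $x<0$ and to the left if $x>0$, and $T\asymp\log(1/|x|)$. By \eqref{eq:liouville}, $|dw_1/dx|\le|x|^{-C}$.

If $|x|\le a^2$, then $u\ge2a\log(1/a)$, so $w^+-w_1\asymp u$. In this case \eqref{eq:strip} gives
\begin{equation}\label{eq:right}
 \der{w_1}{\log|x|}=a\,h_+(w_1)(1+O(\sqrt a)).
\end{equation}
For $x<0$ we have $q=R_s(w_1)$, and (i) follows from lemma \ref{lem:direct}.

\emph{Step 3: passing through $S_-$.} Let $x>0$. By the convexity of $F$ and the choice of $\rho$, the orbit goes from $c-r$ to $c_-+r$ with $y\le-\kappa$. It enters $S_-$ at $w_2=w_1+O(a)$, with $dw_2/dw_1=1+O(a)$ and $\eta_-\le-\kappa$. It must leave through $v=c_-+r$ again, now with $0\le y<Y_-=O(a)$. Meanwhile $w$ has decreased by at least $\kappa$, so the time spent in $S_-$ is $\asymp1/a$. The exit value $\zeta$ of $-\eta_-$ thus lies in $[e^{-C/a},e^{-\kappa/a}]$. Applying \eqref{eq:strip} backwards in time gives
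\begin{equation}\label{eq:left}
 \der{\log\zeta}{w_1}=-\frac{1+O(\sqrt a)}{a\,h_-(w_1)} .
\end{equation}

\emph{Step 4: from $S_-$ to the cutoff.} For $v\ge c_-+r$ and small $\kappa$, we have $f+g/y>0$ at $y=\kappa a$. So both $y$ and $Y_-$ stay above $\kappa a$. By \eqref{eq:graph}, $d\eta_-/dv=-g\eta_-/(yY_-)$, and $Z_s$ is the value of $-\eta_-$ at the cutoff. With all integrals over $[c_-+r,\theta]$,
\[ Z_s=\zeta\exp\Big(-\int\frac{g\,dv}{yY_-}\Big),\qquad
 \der{\log Z_s}{\log\zeta}=\exp\Big(-\int\frac{g\,|\eta_-|}{y^2\,Y_-}\,dv\Big).\]
The first integral lies in $[0,C/a]$, and its part beyond $c+r$, the only part that depends on $s$, is $O(a)$. This proves the first two claims of (ii). The second integral is $O(\zeta/a)$, because $\int g|\eta_-|/(yY_-)\,dv\le\zeta$. Hence \eqref{eq:left} also holds with $Z_s$ in place of $\zeta$. Together with step 2 this gives the bound on $Z_s'$, and together with \eqref{eq:right} it gives \eqref{eq:power}.
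\end{proof}

\subsection{Coexistence: proof of theorem \ref{th:many}}
The mechanism is as follows. Suppose that the orbit of $p$ comes back to $w^++x_k$, with derivative $\lambda_k>0$. For $x>0$ the return map is then close to $x\mapsto x_k+\lambda_kZ(x)$, and $Z$ behaves like a multiple of $x^{-\gamma}$. If $|x_k|$ is small enough, this map has a fixed point with multiplier near $-\gamma$. If $x_k<0$, the orbit of $p$ passes on the other side of the repelling curve and remains free to be used again.

\paragraph{Steering the orbit of $p$.} Let $K$ be a large constant and put $x_0=e^{-K\sigma/a}$.

\begin{lemma}\label{lem:steer}
For suitable constants $K_0$ and $K$, let $u_1,\dots,u_M\in[K\sigma,\rho/2]$ be arbitrary. There are times $t_1<\dots<t_M$ and a nondegenerate interval in $J$ on which the numbers $x_k=\Phi_s^{t_k}(p_s)-w^+$ satisfy
\[x_k<0,\qquad u_k\le a\log(1/|x_k|)\le u_k+K\sigma\qquad(1\le k\le M).\]
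The other iterates before time $t_M$ form ascents, each starting within $2x_0$ of some $\omega_n$.
\end{lemma}
\begin{proof}
We construct nested compact intervals $J_k$ on which the first $k-1$ passages are as required and $x_k(s)$ takes every value in $[-x_0,0]$.

Choose $n$ with $\sigma\le\omega_n(\sigma)-p_\sigma\le3\sigma$. By \eqref{eq:p} and \eqref{eq:omega}, $n\asymp1/\sigma$ and $\partial_s(p_s-\omega_n)\ge\kappa/\sigma$. If $K_0$ is large, $p_s-\omega_n(s)$ runs over $[-2x_0,0]$ on an interval $J_1\subset J$, of length at most $C\sigma x_0\le\sigma^3$. By \eqref{eq:landing} we may take $t_1=n$.

Given $J_k$, choose a subinterval on which $x_k<0$ and its depth stays in $[u_k,u_k+K\sigma]$, taking the two extreme values at the endpoints. If $k=M$ we are done. Otherwise put $q(s)=\Phi_s(w^++x_k(s))$. For large $K$, lemma \ref{lem:canard}(i) gives $w_{\min}\le q\le w^+-\sigma$. It also gives $\partial_u\Phi_s(w^+-e^{-u/a})\le-\kappa$. So the values of $q$ at the two endpoints differ by at least $\kappa K\sigma-2\sigma^3\ge6\sigma$. Each $\omega_n$ varies by only $O(\sigma^2)$ on $J_1$. Hence, for some $n\ge1$, $q-\omega_n$ is below $-\sigma$ at one endpoint and above $\sigma$ at the other. Take for $J_{k+1}$ a subinterval on which its range is $[-2x_0,0]$, put $t_{k+1}=t_k+1+n$, and apply \eqref{eq:landing}.
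\end{proof}

Fix $s$ in the interval of lemma \ref{lem:steer}, and let $\lambda_k=(\Phi^{t_k})'(p)$. By \eqref{eq:ascent} and lemma \ref{lem:canard}(i), $\lambda_1=1+O(L^{-2})$ and $-\lambda_{k+1}/\lambda_k\asymp a/|x_k|$. Thus $|\lambda_k|$ increases with $k$, $\lambda_k>0$ for odd $k$, and
\begin{equation}\label{eq:lambda}
 a\log|\lambda_k|=u_1+\dots+u_{k-1}+O(k\sigma).
\end{equation}

\begin{lemma}\label{lem:linear}
Suppose $k\le M=O(L)$ and $0\le z\le a^2/|\lambda_k|$. Then $\Phi^t(p+z)<w^+$ for $0\le t<t_k$, and $(\Phi^{t_k})'(p+z)=\lambda_k(1+O(1/L))$.
\end{lemma}
\begin{proof}
We show by induction on $j\le k$ that $(\Phi^{t_j})'(p+z)=\lambda_j\exp O(jL^{-2})$ for all such $z$. For $j=1$ this is \eqref{eq:ascent}. Suppose it holds for some $j<k$. At time $t_j$ the orbits of $p$ and $p+z$ are then at distance at most
\[2|\lambda_j|z\le C\,|x_j|\,|\lambda_{j+1}|\,z/a\le Ca|x_j| .\]
So both points are below $w^+$. By lemma \ref{lem:canard}(i), their images differ by $O(a^2)$, and the ratio of the derivatives of $\Phi$ at the two points is $1+O(\sqrt a)=1+O(L^{-2})$. Both orbits then perform an ascent up to time $t_{j+1}$, which contributes another factor $1+O(L^{-2})$.
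\end{proof}

\paragraph{Choice of the depths.} Put $B=-a\log Z_\sigma(x_0)$, so that $\kappa\le B\le C$. Integrating \eqref{eq:power}, we get for all $s\in J$
\begin{equation}\label{eq:logZ}
 -a\log Z_s(e^{-u/a})=B-\gamma u+O(u/L+\sigma),\qquad K\sigma\le u\le1/L .
\end{equation}
Fix $\mu\in(0,\frac{\gamma}{1+\gamma})$ and define $\nu\in(0,\frac14)$ by $2\nu=\frac\gamma{1+\gamma}-\mu$. Let $\delta_i=\mu^i/L$, and let $N$ be the number of indices $i\ge0$ with $\delta_i\ge\sigma L^2$. Then
\begin{equation}\label{eq:N}
 N\ge\frac{L-3\log L}{\log(1/\mu)} .
\end{equation}
We apply lemma \ref{lem:steer} to the following sequence. It starts with $M_0=2\lceil BL\rceil$ equal depths of sum $B-1/L$. These are followed, for $i=0,\dots,N-1$, by the two depths
\[(1-\mu)\delta_i-K\sigma\qquad\text{and}\qquad K\sigma .\]
The second one only serves to restore the sign of the derivative. All these depths lie in $[K\sigma,\rho/2]$, and $M=M_0+2N=O(L)$.

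\paragraph{The stable orbits.} Fix $i<N$, and put $\delta=\delta_i$, $k=M_0+2i+1$ and $\bar u=\delta/(1+\gamma)$. Then $k$ is odd, $u_1+\dots+u_{k-1}=B-\delta$, and $k\sigma=O(\delta/L)$. Therefore
\begin{equation}\label{eq:k}
 \lambda_k>0,\qquad a\log\lambda_k=B-\delta+O(\delta/L),\qquad u_k=\bar u+2\nu\delta-K\sigma .
\end{equation}
Let $U$ be the interval of points $x=e^{-u/a}$ with $|u-\bar u|\le\nu\delta$. These depths lie in $[\delta/4,\delta]$. For $x\in U$, define $u'$ by $\lambda_kZ_s(x)=e^{-u'/a}$. By \eqref{eq:logZ} and \eqref{eq:k}, $u'=\delta-\gamma u+O(\delta/L)$. Since $\gamma<1$,
\begin{equation}\label{eq:inside}
 |u'-\bar u|\le\gamma\nu\delta+O(\delta/L)\le\tfrac{1+\gamma}2\,\nu\delta .
\end{equation}
In particular $\lambda_kZ_s(x)\le a^2$, so lemma \ref{lem:linear} applies for $0\le z\le Z_s(x)$. Moreover $u_k\ge u'+\nu\delta/2$, so $|x_k|\le e^{-\nu\delta/(2a)}\lambda_kZ_s(x)$.

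The return map $H(x)=\Phi^{t_k+1}(w^++x)-w^+=\Phi^{t_k}(p+Z_s(x))-w^+$ therefore satisfies, on $U$,
\[H(x)=\lambda_kZ_s(x)\,(1+O(1/L)),\qquad H'(x)=\lambda_kZ_s'(x)\,(1+O(1/L)).\]
The depth of $H(x)$ is $u'+O(a)$, so $H(U)\subset U$ by \eqref{eq:inside}. By \eqref{eq:power},
\[\frac{xH'(x)}{H(x)}=-\gamma+O(1/L).\]
Thus $H$ is a contraction of $U$ in the coordinate $\log x$. Its fixed point is a periodic point of $\Phi$ with multiplier $-\gamma+O(1/L)$. By lemma \ref{lem:linear}, exactly one of any $t_k+1$ consecutive points of this orbit lies above $w^+$, so its least period is $t_k+1$.

Different values of $i$ give different periods, and all $N$ orbits exist for the same values of $s$. Taking $\mu$ close to $\gamma/(1+\gamma)$ in \eqref{eq:N} proves theorem \ref{th:many}. \qed

\subsection{Uniqueness: proof of theorem \ref{th:one}}
Put $x_*=e^{-\kappa_1\sigma/a}$ and $z_*=e^{-\kappa_2/a}$, for small constants $\kappa_1,\kappa_2$, and let
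\[X_-=w^++[-\sigma/2,-x_*],\qquad X_+=w^++[x_*,2\sigma],\qquad V=[p,p+z_*].\]
By \eqref{eq:lienard} and lemma \ref{lem:direct}, $\max\Phi=\Phi(w^*)\le w^*+s+O(a)\le w^++2\sigma$. If $\kappa_1$ is small, lemmas \ref{lem:direct} and \ref{lem:canard}(i) show that both endpoints of $X_-$ are mapped above $w^++\sigma/4$. By unimodality, $\Phi(X_-)\subset X_+$. If $\kappa_2$ is small, lemma \ref{lem:canard}(ii) gives $Z_s<z_*$, so $\Phi(X_+)\subset V$. The same lemma gives
\begin{equation}\label{eq:zones}
 |\Phi'|\le e^{C\sigma/a}\ \text{ on }X_-,\qquad |\Phi'|\le e^{-\kappa/a}\ \text{ on }X_+ .
\end{equation}

\paragraph{The stable orbit.} Exclude the values of $s$ for which $|p_s-\omega_n(s)|\le3x_*$ for some $n$. By \eqref{eq:p} and \eqref{eq:omega}, only $O(1)$ indices $n$ occur, and each excludes an interval of length $O(\sigma x_*)$.

For the remaining $s$, let $n$ be the first time at which $\Phi^n(p)\ge w^+-\sigma/2$. By \eqref{eq:landing} and the injectivity of $\Phi$ on $A$, we have $|\Phi^n(p)-w^+|\ge2x_*$. Since $z_*\le x_*$, the interval $\Phi^n(V)$ lies in $X_+$ or in $X_-$. By \eqref{eq:ascent} and \eqref{eq:zones}, $\Phi^{n+1}$ or $\Phi^{n+2}$ is a contraction of $V$ into itself. We obtain a stable periodic orbit whose basin contains $V$, $X_-$ and $X_+$.

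The interval $X=[p,w^++2\sigma]$ is forward invariant. Every orbit enters it, because $\Phi(w)>w$ for $w\le p$. On $A$ this inequality follows from lemma \ref{lem:direct}. Below $A$ it holds because $w<bv$, and hence $\dot w>0$, all the way to the cutoff. Let $\Lambda$ be the set of points of $X$ outside the basin. It is compact and forward invariant, and each of its points lies in $A$ or within $x_*$ of $w^+$.

\paragraph{Expansion on $\Lambda$.} We claim that $|\Phi'(w^++x)|\ge4$ if $w^++x\in\Lambda$ and $|x|<x_*$. Note that $\Phi(w^++x)>p+z_*$. If the depth of $x$ is at most $\rho$, lemma \ref{lem:canard}(ii) forces $x<0$, and then $|\Phi'|\ge\kappa a/x_*\ge4$.

Now suppose $|x|<e^{-\rho/a}$. For a small constant $\kappa_3$ and $t\le\kappa_3/a$, we have $|\eta_+|\le a$ and $|\dot v|\le Ca$, so the orbit stays in $S_+$. Let $T\le C/a$ be the time at which it reaches $v=c+r$. We apply \eqref{eq:eta} with $Y_-$ along the whole orbit. We have $|y(0)|\ge\kappa a$, $y(T)\le C$ and $|\eta_-(0)|\le C$. Also $|\eta_-(T)|\ge z_*$, because $R_s'\le1$. So \eqref{eq:liouville} gives
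\[|\Phi'(w^++x)|\ge\kappa\,a\,z_*\exp\int_0^TY_-'(v(t))\,dt .\]
On $S_+$ we have $Y_-'\ge f\ge\kappa$. For any fixed $\beta>0$ and small $a$, we also have $Y_-'\ge-\beta$ on $[c_--r,c+r]$: use lemma \ref{lem:slow} where $F'\le-\beta/2$, and $Y_-'\ge f$ elsewhere. The integral is thus at least $(\kappa\kappa_3-C\beta)/a$. For small $\beta$ this exceeds $\kappa_4/a$, where $\kappa_4>0$ does not depend on $\kappa_2$. Choosing $\kappa_2<\kappa_4$ proves the claim.

An orbit in $\Lambda$ consists of ascents, of bounded length and with derivative at least $1/2$, separated by points where $|\Phi'|\ge4$. Hence $\Lambda$ is uniformly expanding, and its periodic orbits are repelling. A compact, forward invariant, uniformly expanding set of a $C^2$ interval map has measure zero \cite[Theorem III.2.6]{dmvs}. Its preimages also have measure zero, since $\Phi'$ vanishes only at $w^*$. This proves theorem \ref{th:one}. \qed

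\section{Consequences}\label{sec:consequences}
For small $a$, the choice $\sigma=a\log^3(1/a)$ satisfies \eqref{eq:regime}. Under assumptions \ref{as:1} and \ref{as:2}, theorem \ref{th:many} then gives an open interval of values of $d$ with at least
\[(1-o(1))\,\frac{\log(1/a)}{\log(1+1/\gamma)}\]
stable patterns. The nonlinearity, the current, the reset and the cutoff all stay fixed, and for the exponential model the cutoff may be infinite. For each single choice of parameters, with $F$ analytic and $\theta$ finite, the number of stable patterns is finite. Indeed, by \cite{mms}, an analytic unimodal map has only finitely many non-repelling periodic orbits. Unbounded numbers of attractors are known to arise in perturbations of interval maps with degenerate critical points or neutral orbits \cite{koz}. Here they come from the separation of time scales.

In the quadratic model, the divergence found in \cite{touboul} makes the cutoff a tuning parameter in its own right. Take $F(v)=v^2$, $b=c=I=1$ and $d=0$. Then $\gamma=1/3$ and $s=a\log\theta+O(a)$. Among the cutoffs with $\log\theta\sim\log^3(1/a)$, some give exactly one stable pattern and others give at least $(1-o(1))\log_4(1/a)$. By theorem \ref{th:one}, a relative change of $\theta$ smaller than any power of $a$ takes the neuron from the second situation to the first. So the cutoff controls the number of stable patterns as well as their shape.

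The results also limit the use of the Schwarzian derivative. For an interval map with negative Schwarzian derivative, every attracting periodic orbit attracts a critical point or an endpoint \cite{singer}. A unimodal map of this kind has at most three such orbits. Once theorem \ref{th:many} gives four, $\Phi$ is not even topologically conjugate to such a map. The hypothesis considered in \cite{rubin} therefore cannot hold throughout this class of models, although by theorem \ref{th:one} its conclusion holds for most parameters in the regime \eqref{eq:regime}.

The coexisting patterns can be told apart from their spike trains. The pattern attached to the index $k$ has $t_k+1$ spikes per period, grouped in $k$ trains. These are separated by $k-1$ pauses during which $v$ stays near the reset value, and by one long hyperpolarized pause. At most one of the patterns attracts the critical point, so a bifurcation diagram computed from the critical orbit misses all the others. Their parameter intervals have length at most $e^{-\kappa\sigma/a}$, and we make no claim that they survive noise or can be seen at ordinary numerical precision.

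\section*{Conclusion}
One adaptation variable is enough for the quadratic and exponential integrate-and-fire neurons to sustain arbitrarily many stable spike patterns. For slow adaptation and small increments, under assumptions \ref{as:1} and \ref{as:2}, the stable pattern is unique outside exponentially short intervals around the spike-adding transitions. Within such intervals the number of stable patterns reaches at least a constant times the logarithm of the inverse increment. We have proved only this lower bound. Whether the largest possible number of patterns also grows logarithmically, and whether it stays bounded when $\gamma>1$, remain open.

\begin{thebibliography}{99}
\bibitem[Beno\^it et al., 1981]{benoit} Beno\^it, E., Callot, J.-L., Diener, F., and Diener, M. (1981). Chasse au canard. \emph{Collectanea Mathematica}, 32.

\bibitem[Brette and Gerstner, 2005]{bg} Brette, R. and Gerstner, W. (2005). Adaptive exponential integrate-and-fire model as an effective description of neuronal activity. \emph{J. Neurophysiol.}, 94:3637--3642.

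\bibitem[de Melo and van Strien, 1993]{dmvs} de Melo, W. and van Strien, S. (1993). \emph{One-Dimensional Dynamics}. Springer.

\bibitem[Desroches et al., 2021]{desroches} Desroches, M., Kowalczyk, P., and Rodrigues, S. (2021). Spike-adding and reset-induced canard cycles in adaptive integrate and fire models. arXiv:2101.12507.

\bibitem[Dumortier and Roussarie, 2008]{dr} Dumortier, F. and Roussarie, R. (2008). Multi-layer canard cycles and translated power functions. \emph{J. Differential Equations}, 244:1329--1358.

\bibitem[Foxall et al., 2012]{foxall} Foxall, E., Edwards, R., Ibrahim, S., and van den Driessche, P. (2012). A contraction argument for two-dimensional spiking neuron models. \emph{SIAM J. Appl. Dyn. Syst.}, 11.

\bibitem[Izhikevich, 2003]{izh} Izhikevich, E. (2003). Simple model of spiking neurons. \emph{IEEE Trans. Neural Networks}, 14:1569--1572.

\bibitem[Kozlovski, 2013]{koz} Kozlovski, O. (2013). Periodic attractors of perturbed one dimensional maps. arXiv:1303.4248.

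\bibitem[Martens et al., 1992]{mms} Martens, M., de Melo, W., and van Strien, S. (1992). Julia--Fatou--Sullivan theory for real one-dimensional dynamics. \emph{Acta Math.}, 168:273--318.

\bibitem[Newhouse, 1974]{newhouse} Newhouse, S. (1974). Diffeomorphisms with infinitely many sinks. \emph{Topology}, 13:9--18.

\bibitem[Rubin et al., 2017]{rubin} Rubin, J., Signerska-Rynkowska, J., Touboul, J., and Vidal, A. (2017). Wild oscillations in a nonlinear neuron model with resets: (I) Bursting, spike adding and chaos. \emph{Discrete Contin. Dyn. Syst. B}, 22. arXiv:1611.02740.

\bibitem[Singer, 1978]{singer} Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.}, 35:260--267.

\bibitem[Touboul, 2008]{touboul} Touboul, J. (2008). Sensitivity to the cutoff value in the quadratic adaptive integrate-and-fire model. arXiv:0812.1164.

\bibitem[Touboul and Brette, 2009]{tb} Touboul, J. and Brette, R. (2009). Spiking dynamics of bidimensional integrate-and-fire neurons. \emph{SIAM J. Appl. Dyn. Syst.}, 8(4).
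\end{thebibliography}
\end{document}
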